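# Near-Optimal Fairness in Serving Large Language Models with Reserved Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared LLM service must keep its memory in use without letting one client crowd out another. Sheng et al. measure fairness by the largest difference in service between two backlogged clients. For a memory of $M$ tokens and input and output token weights $w_p\le w_q$, their Virtual Token Counter (VTC) bounds this difference by $2w_qM$, and their lower bound is $w_qM$.

We close this factor-two gap for non-preemptive servers that reserve memory for each request up to a known output cap of at most $L$ tokens. Our work-conserving scheduler, the Midpoint Token Counter (MTC), treats half of a client's reserved but ungenerated output as already served. When $w_q\ge 2w_p$, it bounds the difference by $w_q(M+L)$ for any number of clients, any arrivals, and any timing of admissions. For $M\ge 2(L+1)$, no deterministic work-conserving scheduler can guarantee less than $(1-4/L)\,w_q(M+L)$ across all admission timings. When $1\ll L\ll M$, MTC is also within a factor $1+o(1)$ of optimal for each individual timing, while VTC reaches $(2-o(1))\,w_qM$.

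## 1 Introduction

Large language models (LLMs) are usually offered as shared services, in which requests from many clients run in one batch. A provider wants to protect each client from the traffic of the others. It also wants to hand spare memory to whoever can use it. Rate limits achieve the first goal at the expense of the second.

Sheng et al. [1] showed that both goals can be met by fair queueing at the level of tokens. Their scheduler, VTC, always turns to the waiting client with the smallest service counter. Its main guarantee is that the service of two backlogged clients differs by at most $2\max(w_pL_{input},w_qM)$, where $L_{input}$ bounds the input length. This equals $2w_qM$ when output tokens are the more expensive kind. They also showed that a work-conserving scheduler without preemption can be forced to a difference of $w_qM$. Later work added prefix locality at the price of a larger bound [2]. We know of no result that narrows the factor of two.

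In this paper, we show that the factor can be removed when requests are small compared with the memory. A server that never preempts must set aside room for the tokens that a request may still generate. These reservations place the eventual service of each client in a known interval, and the widths of all the intervals sum to at most $w_qM$. We schedule by the *midpoints* of the intervals. The risk that one client runs ahead and the risk that another stalls are then paid for from the same memory, once.

We make the following contributions. All of them concern non-preemptive serving with reserved memory. For this summary, let $w_q\ge2w_p$, which includes the weights $(1,2)$ used in [1].

- **A better bound.** MTC guarantees $w_q(M+L)$ in place of $2w_qM$ (Theorem 4.2). The same quantity replaces the bound $4w_qM$ of [1] against non-backlogged clients (Theorem 4.7).
- **Matching lower bounds.** Like VTC's guarantee, ours holds whenever the engine chooses to admit requests. For $M\ge2(L+1)$, every such guarantee for a deterministic work-conserving scheduler is at least $(1-4/L)\,w_q(M+L)$ (Theorem 4.5). For each fixed admission timing, our bound is asymptotically optimal when $1\ll L\ll M$ (Theorem 4.6).
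- **A separation from VTC.** VTC nearly attains $2w_qM$ in that regime, so a sharper analysis of VTC cannot give our result (Proposition 5.1). For a family of memory sizes, and an engine that admits only into an empty batch, the same is true of every deterministic work-conserving scheduler that cannot see the reservations (Theorem 5.2).

## 2 Background

### 2.1 Large Language Model Serving

**Requests.** A request $r$ belongs to a client and has three integer lengths:

- an input length $1\le p_r\le L_{input}$;
- an output cap $1\le b_r\le L$;
- an actual output length $1\le q_r\le b_r$.

The scheduler sees $p_r$ and $b_r$, and learns $q_r$ only when $r$ finishes. A request that declares no cap has $b_r=L$. We assume $p_r+b_r\le M$ and $L+1\le M$.

**Memory.** From admission until it finishes, $r$ stays in the running batch $B$ and reserves $p_r+b_r$ tokens. A waiting request *fits* if adding it keeps the total reservation at most $M$.

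Sheng et al. leave the memory test to the implementation. Their proof uses the fact that a client's running requests generate at most $M$ further tokens. Reservation ensures this, and we adopt it as our model. Section 4.2 treats other tests.

**Execution.** We use the continuous batching loop of [1, 3]. An execution is a sequence of arrivals, admissions and decoding steps, and requests may arrive simultaneously. A decoding step generates one token for every request in $B$.

Between steps, the engine's predicate `can_add_new_request()` decides whether an *admission phase* takes place. We call this predicate the *gate*. As in [1], it is outside the scheduler's control. We require only that it eventually opens if $B$ is empty and requests are waiting. The *eager* gate opens before every step. The *draining* gate opens only when $B$ is empty.

**Work conservation.** In an admission phase, the scheduler repeatedly names a client with waiting requests. The earliest waiting request of that client is admitted if it fits. The phase ends only when the named request does not fit or the queue is empty. This is the stopping rule of [1], and we call such a scheduler *work-conserving*.

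### 2.2 Existing Fairness Approaches

VTC keeps a counter $c_i$ for each client, adds to it the service that the client receives, and names the waiting client with the smallest counter. Suppose a request arrives from a client with nothing waiting while other clients are waiting. Then that client's counter is *lifted* to the smallest of their counters, if it is lower.

Put $U=\max(w_pL_{input},w_qM)$. Sheng et al. give the following bounds for VTC:

- $2U$ between two backlogged clients [1, Theorem 4.4];
- $4U$ between a backlogged client and an arbitrary one [1, Theorem 4.9];
- $2(n-1)U/a$ on the wait of a previously idle client, with $n$ clients and service rate at least $a$ [1, Theorem 4.11];
- a slack of $5U$ in their isolation guarantee [1, Theorem 4.13].

Their lower bound $w_qM$ [1, Theorem 4.8] lets one client fill the batch just before a second client arrives. We use these results only for comparison.

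### 2.3 Challenges

The first challenge is that a single client may hold the entire memory, so its counter can rise by almost $w_qM$ with no chance to intervene. Under VTC this can happen to either of two clients whose counters are nearly level. Their difference therefore ranges over a window of width $2w_qM$. To halve the window, a client must be about $w_qM/2$ behind before it receives the whole memory.

The second challenge is that clients leave the queue and return, possibly with requests still running. Their counters must stay compatible with those of all other clients throughout.

## 3 Definition of Fairness in LLM Serving

### 3.1 Measurement of Service

We use the weighted token count of [1], with $w_p\ge0$ and $w_q>0$. A client receives service $w_pp_r$ when its request $r$ is admitted, and $w_q$ for each generated token. Times are the points between events. We write $W_i(t_1,t_2)$ for the service that client $i$ receives in $[t_1,t_2)$.

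| Notation | Meaning |
|---|---|
| $Q$ | waiting queue; $i\in Q$ means that client $i$ has a waiting request |
| $M$, $L$, $L_{input}$ | memory size, largest output cap, largest input length |
| $k$ | $\lfloor M/(L+1)\rfloor$ |
| $c_i$ | counter of client $i$ |
| $P_i$ | $w_q$ times the number of tokens that the running requests of $i$ may still generate |
| $\Delta$ | $w_q(M+L)+\max(0,\,2w_p-w_q)\,L_{input}$ |

### 3.2 Fairness in LLM Serving

**Definition 3.1 (Backlog).** A client is *backlogged* in $[t_1,t_2)$ if it has a waiting request at every time in that interval.

**Definition 3.2 (Fairness [1]).** The *gap* of an execution is the supremum of $|W_f(t_1,t_2)-W_g(t_1,t_2)|$ over all clients $f,g$ and all intervals in which both are backlogged. A scheduler is *$\delta$-fair* if all of its executions have gap at most $\delta$.

## 4 Achieving Near-Optimal Fairness

Section 4.1 presents MTC and its guarantees, and Section 4.2 extends them. Proofs not given in the text are in Appendix A.

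### 4.1 Midpoint Token Counter (MTC)

If client $i$ received no further admissions or lifts, its counter would end in $[c_i,\,c_i+P_i]$. We call the midpoint
$$K_i=c_i+P_i/2$$
the *key* of $i$. MTC differs from VTC in two ways. It names the waiting client with the smallest key. It also lifts absent clients at every admission, instead of waiting for them to return.

```
Algorithm 1: Midpoint Token Counter (MTC)
 1  B ← ∅;  c_i ← 0 and P_i ← 0 for every client i
 2  ▷ monitoring stream:
 3  when a request r arrives: Q ← Q + r
 4  ▷ execution stream:
 5  while True:
 6      if can_add_new_request():
 7          while Q ≠ ∅:
 8              u ← a client in Q that minimizes c_u + P_u/2
 9              r ← the earliest waiting request of u
10              if r does not fit: break
11              for every client j ∉ Q:
12                  c_j ← max{c_j, c_u + P_u/2 − P_j/2}
13              c_u ← c_u + w_p·p_r;  P_u ← P_u + w_q·b_r
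14              move r from Q to B
15          prefill the requests just admitted
16      decode(B)
17      for every r ∈ B, with client i:
18          c_i ← c_i + w_q;  P_i ← P_i − w_q
19          if r has finished:
20              P_i ← P_i − w_q·(b_r − q_r);  B ← B − r
```

Lines 8–14 execute atomically. MTC is work-conserving, since a phase ends only when the queue is empty or the named request does not fit.

#### 4.1.1 Fairness for backlogged clients in MTC

The analysis rests on the identity
$$c_i+P_i-c_j=(K_i-K_j)+\tfrac12(P_i+P_j).\tag{1}$$
The left side is the largest lead that $i$ could build over $j$ with the requests it already has running. If $i$ has the smallest key, the first term on the right is nonpositive. If $i\ne j$, the second term is at most $w_qM/2$, because the two clients share one memory.

**Lemma 4.1.** At every time in Algorithm 1, any two distinct clients $i,j$, waiting or not, satisfy
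$$c_i+P_i-c_j\le\Delta/2.\tag{2}$$

**Theorem 4.2 (Fairness for backlogged clients).** Under any gate, if $f$ and $g$ are backlogged in $[t_1,t_2)$, then MTC guarantees
$$|W_f(t_1,t_2)-W_g(t_1,t_2)|\le\Delta.$$
In particular, if $w_q\ge2w_p$, the bound is $w_q(M+L)$, whatever the input lengths.

*Proof.* Let $f$ be backlogged and let $g\ne f$ be any client. Line 12 never applies to $f$ during the interval, so $W_f(t_1,t_2)=c_f(t_2)-c_f(t_1)$. Lifts are nonnegative, so $W_g(t_1,t_2)\le c_g(t_2)-c_g(t_1)$. Apply Lemma 4.1 to $(g,f)$ at $t_2$ and to $(f,g)$ at $t_1$:
$$
\begin{aligned}
W_g(t_1,t_2)-W_f(t_1,t_2)&\le[c_g(t_2)-c_f(t_2)]+[c_f(t_1)-c_g(t_1)]\\
&\le\Delta-P_f(t_1).
\end{aligned}\tag{3}
$$
If $g$ is also backlogged, exchange the roles of $f$ and $g$. ∎

**Remark 4.3.** If $w_p\le w_q$, then $\Delta\le w_q(M+L+L_{input})$. This is at most VTC's bound whenever $L_{input}+L\le M$. It tends to half of VTC's bound as $(L_{input}+L)/M\to0$.

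**Remark 4.4.** Line 11 need not scan all clients. At most $|B|$ of them have $P_j>0$. For any other absent client, it suffices to apply on its return the largest key $K_u$ used at line 12 since it became idle. This also handles clients that have never been seen.

The next theorem shows that both terms of $w_q(M+L)$ are needed in a guarantee that holds under every gate.

**Theorem 4.5 (Matching lower bound).** Let $M\ge2(L+1)$. If a deterministic work-conserving scheduler is $\delta$-fair under the draining gate, then
$$\delta\ge w_q(M+L)-(k+1)(2w_p+3w_q).$$
If $M=L+1$, the same inequality holds under every gate. In both cases, $w_q\ge2w_p$ implies $\delta\ge(1-4/L)\,\Delta$.

Thus, for $w_q\ge2w_p$, the best gate-independent guarantee is $w_q(M+L-O(M/L))$ in these ranges. At $M=L+1$ it agrees with VTC's bound up to $O(w_q)$. For $1\ll L\ll M$ it is asymptotically half as large.

A particular gate might allow a smaller bound, but not by much.

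**Theorem 4.6 (Lower bounds for every gate).** Fix any gate and any work-conserving scheduler, which may be randomized and may know all output lengths.

(a) Some workload forces a gap of at least $w_qkL\ge w_q(M-L-k)$.

(b) Suppose $M=k(L+1)$ and $w_p\le w_q$, and let $p=\min(L_{input},L)$. Some workload forces a gap of at least
$$w_qM+\tfrac12w_pp-2k(w_p+w_q).$$

Part (a) is the argument of [1, Theorem 4.8], with input tokens and rounding accounted for. It shows that, for $w_q\ge2w_p$ and $1\ll L\ll M$, MTC is within a factor $1+o(1)$ of optimal under every gate.

Part (b) shows that an additive term of order $L$ can be unavoidable even under the eager gate. With weights $(1,2)$, $L_{input}\ge L$ and $M=k(L+1)$, the optimum for any gate lies between $2M+L/2-6k$ and $2M+2L$.

#### 4.1.2 Fairness for non-backlogged clients in MTC

Because (2) covers absent clients, the other guarantees need no larger constant.

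**Theorem 4.7.** Under any gate, MTC has the following properties.

(a) If $f$ is backlogged in $[t_1,t_2)$, then $W_f(t_1,t_2)\ge W_g(t_1,t_2)-\Delta$ for every client $g$.

(b) Suppose $f$ is backlogged in $[t_1,t_2)$, and $n$ clients, counting $f$, share a total service $T$ in that interval. Then the requests of $f$ that are admitted in the interval receive at least $T/n-\Delta$ of it.

(c) Suppose there are $n$ clients, and $f$ has no waiting or running request when its request $r$ arrives. Then the server delivers at most $(n-1)\Delta$ service between the arrival and the admission of $r$.

In the three bounds of [1] that correspond to these parts, $\Delta$ takes the place of $4U$, $5U$ and $2U$, respectively.

### 4.2 Other Cost Functions, Weights and Delayed Reports

The argument needs only intervals of bounded total width. Give client $i$ a weight $\phi_i>0$. Suppose each request has a known bound $\ell_r\le\ell$ on its total service, which may accrue at any pace after admission.

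For each admitted request, the scheduler holds an interval $[x_r,y_r]$. It starts as $[0,\ell_r]$, and reports from the engine may shrink it. We require that $x_r$ is at most the service $r$ has received so far, and that $y_r$ is at least the service $r$ will receive in total.

Let $P_i=\sum(y_r-x_r)$, summed over the admitted requests of $i$. Let $c_i$ be the sum of the lifts of $i$ plus $\sum x_r/\phi_i$. *General MTC* selects and lifts as in lines 8–12, using the key $K_i=c_i+P_i/(2\phi_i)$. That is, a lift raises the key of an absent client to $K_u$ if it is lower.

**Theorem 4.8.** Suppose the memory test admits $r$ only if $\sum_iP_i+\ell_r\le C$. If $f$ is backlogged in $[t_1,t_2)$, then general MTC guarantees, for every client $g$,
$$\frac{W_g(t_1,t_2)}{\phi_g}-\frac{W_f(t_1,t_2)}{\phi_f}\le\frac{C+\ell}{\min(\phi_f,\phi_g)}.$$

For a monotone cost function $h$ of the input and output lengths, take $\ell_r=h(p_r,b_r)$ and collapse each interval when its request finishes. Then $C$ can be the largest total of $\ell_r$ over a batch that the memory test allows. A test that overcommits memory gives a correspondingly larger $C$.

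The theorem also covers one dispatcher feeding $E$ engines with memory $M$ each. Suppose the dispatcher hears only of completions, after any delay, and releases a reservation when it hears. With unit client weights and $w_p\le w_q$, we may take $C=w_qEM$. The gap is then at most $w_q(EM+L)+w_pL_{input}$.

## 5 Worst-Case Evaluations

This section compares proved bounds. We report no experiments.

### 5.1 Comparison with VTC

**Proposition 5.1.** Let $L\ge2$ and $w_q\ge2w_p$. Under every gate, some two-client workload gives VTC a gap of at least
$$w_qk(2L-1)\ge w_q(2M-2L-3k).$$

The table evaluates the bounds for the weights $(1,2)$ and the memory sizes used in [1].

| $M$ | $L$ | VTC guarantee | VTC reaches (Prop. 5.1) | **MTC guarantee** | Lower bound, draining gate | Lower bound, every gate |
|---|---|---|---|---|---|---|
| 10,000 | 256 | 40,000 | 38,836 | **20,512** | 20,200 | 19,456 |
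| 10,000 | 1,024 | 40,000 | 36,846 | **22,048** | 21,968 | 18,432 |
| 35,000 | 512 | 140,000 | 139,128 | **71,024** | 70,472 | 69,632 |
| 65,000 | 768 | 260,000 | 257,880 | **131,536** | 130,856 | 129,024 |

### 5.2 Ablation: Hiding the Reservations

MTC reads the caps on which the memory test is based, and VTC does not. Call a scheduler *cap-blind* if it sees neither the caps nor the amount of reserved memory, but only whether the request it names fits.

**Theorem 5.2.** Let $M=m(L+3)-2$ for an integer $m\ge1$. If a deterministic, cap-blind, work-conserving scheduler is $\delta$-fair under the draining gate, then
$$\delta\ge2w_qM-m(2w_p+10w_q).$$

So, for these memory sizes, $w_p\le w_q$ and large $L$, VTC's gate-independent guarantee is asymptotically optimal among deterministic cap-blind schedulers. Access to the reservations is what makes the improvement possible.

## 6 Related Works

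**Fairness in scheduling.** The fairness measure, and the practice of advancing the tags of idle flows, come from packet fair queueing [4, 5]. Jin, Chase and Kaur [6] extend start-time fair queueing to servers with several outstanding requests. For requests of unknown cost, 2DFQ [7] uses pessimistic estimates that it corrects later. Ranking by a midpoint also appears in Webster's apportionment method [8], where the offset is half a seat. In MTC the offset is half of a client's outstanding reservation, and its purpose is to exploit the shared memory limit through (1).

**Fairness in LLM serving.** The closest work is [1], from which we take the problem, the counters, the idea of a lift, and the opening move of our lower bounds. A variant in [1] charges the full predicted output at admission and corrects the charge later, without an improved worst-case bound.

DLPM [2] does not charge for cached prefixes. For a quantum $Q^u$, it guarantees $2(w_pL_{input}+w_qM+Q^u)$ against both backlogged and non-backlogged clients. Its decentralized version multiplies this bound by the number of workers. We do not address prefix sharing or decentralized dispatch.

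Other work changes the objective. Equinox [9] combines user-side and resource-side metrics using predictions. Yao and Zhou [10] bound the disparity in decoding progress within a batch, and Lee et al. [11] study the slowdown of agents.

## 7 Conclusion

For non-preemptive serving with reserved memory and $w_q\ge2w_p$, scheduling by midpoints lowers the fairness bound from $2w_qM$ to $w_q(M+L)$. For $M\ge2(L+1)$, this is within a factor $1+O(1/L)$ of the best gate-independent guarantee of any deterministic work-conserving scheduler. We have not determined the exact additive term under the eager gate, or the best dependence on $L_{input}$ when $w_q<2w_p$.

## Appendix A: Deferred Proofs

### A.1 Upper bounds

**Proof of Lemma 4.1.** We use induction over events. Initially the left side of (2) is zero, and arrivals do not change it.

In a decoding step, line 18 raises $c_i$ and preserves $c_i+P_i$, and line 20 can only lower $P_i$. Hence the left side of (2) does not increase for any pair.

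Now consider the admission of a request $r$ of client $u$. Look at the state after the lifts and before line 13. Every client has key at least $K_u$: waiting clients by line 8, and the others by line 12. Let $S$ consist of $u$ and the clients whose counters were just raised. Every client in $S$ has key exactly $K_u$.

Since $r$ fits, the running requests reserve at most $M-p_r-b_r$ tokens. So $P_i+P_j\le w_q(M-p_r-b_r)$ for distinct $i,j$. By (1),
$$c_i+P_i-c_j\le\tfrac12w_q(M-p_r-b_r)\qquad\text{for } i\in S,\ j\ne i.\tag{4}$$

We check (2) after line 13 in three cases.

1. If $i=u$, line 13 adds $w_pp_r+w_qb_r$ to the left side of (4). The result is at most $\frac12[w_q(M+b_r)+(2w_p-w_q)p_r]\le\Delta/2$.
2. If $i\in S\setminus\{u\}$, line 13 does not increase the left side of (4), which is at most $w_qM/2\le\Delta/2$.
3. If $i\notin S$, the event leaves $c_i+P_i$ unchanged and does not decrease $c_j$. The induction hypothesis applies. ∎

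**Proof of Theorem 4.7.** Part (a) follows from (3), which assumed only that $f$ is backlogged.

For (b), let $N$ be the service in question. Requests of $f$ admitted before $t_1$ receive at most $P_f(t_1)$ further service, so $N\ge W_f(t_1,t_2)-P_f(t_1)$. By (3), every $g\ne f$ has $W_g(t_1,t_2)\le N+\Delta$. The same holds for $f$, since $P_f(t_1)\le w_qM\le\Delta$. Summing over the clients gives $T\le n(N+\Delta)$.

For (c), client $f$ is backlogged and receives no service from just after the arrival of $r$ until just before its admission. Apply (a) to each of the other clients. ∎

**Proof of Theorem 4.8.** Put $z_i=c_i+P_i/\phi_i$, which is the sum of the lifts of $i$ plus $\sum y_r/\phi_i$. Put $\phi_{ij}=\min(\phi_i,\phi_j)$. We claim that at all times
$$z_i-c_j\le\frac{C+\ell}{2\phi_{ij}}\qquad(i\ne j).\tag{5}$$

This holds initially. A report can only lower $z_i$ and raise $c_i$. At the admission of a request $r$ of client $u$, define $S$ as in the proof of Lemma 4.1. After the lifts, every $i\in S$ and $j\ne i$ satisfy
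$$z_i-c_j=(K_i-K_j)+\frac{P_i}{2\phi_i}+\frac{P_j}{2\phi_j}\le\frac{C-\ell_r}{2\phi_{ij}}.$$
Admitting $r$ changes no counter and increases only $z_u$, by $\ell_r/\phi_u\le\ell_r/\phi_{uj}$. So (5) holds for $i\in S$. For $i\notin S$, the value $z_i$ is unchanged and $c_j$ has not decreased. This proves the claim.

Let $V_i(t)$ be the sum of the lifts of $i$ up to time $t$, plus $W_i(0,t)/\phi_i$. Then $c_i\le V_i\le z_i$, so (5) gives $|V_f-V_g|\le(C+\ell)/(2\phi_{fg})$ at all times. Over the interval, $V_f$ grows by exactly $W_f(t_1,t_2)/\phi_f$, and $V_g$ grows by at least $W_g(t_1,t_2)/\phi_g$. Comparing the two endpoints gives the theorem. ∎

### A.2 Lower bounds by repeated rounds

Theorems 4.5 and 5.2 use two clients and the draining gate. A *round* is an admission phase followed by decoding until the batch is empty.

The adversary chooses the hidden lengths of admitted requests after the phase ends. Between rounds, it adds requests so that both clients stay backlogged. The scheduler is deterministic and has not seen the hidden lengths, so every finite play is its execution on a fixed workload.

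Client $u$ has *lead* $x$ over $v$ at time $t$ if $W_u-W_v=x$ on some interval that ends at $t$ and in which both are backlogged. The *gain* of $v$ in a round is $W_v-W_u$ over that round.

**Lemma A.1.** Let a scheduler be $\delta$-fair for some finite $\delta$, and let $G,\theta$ and $s\ge w_q$ be real numbers. Suppose the adversary can do the following.

1. It can end a first round with one client having a lead of at least $G$.
2. Whenever a client $u$ has a lead greater than $\theta$ over $v$ between rounds, it can play either a *short* round, in which the gain of $v$ lies in $[w_q,s]$, or a *long* round, in which the gain of $v$ is at least $G$.

Then $\theta\ge G-s$.

*Proof.* Suppose $\varepsilon=G-s-\theta>0$, and let $u$ have a lead $x\ge G$. Play short rounds as long as the remaining lead of $u$, measured from the same starting time, exceeds $\theta+s$. Each such round leaves that lead above $\theta$, so assumption 2 continues to apply.

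After finitely many rounds, the remaining lead lies in $(\theta,\theta+s]$, and $v$ has gained at least $x-\theta-s$. Now play a long round. Measured from the start of the short rounds, $v$ has a lead of at least
$$x-\theta-s+G=x+\varepsilon.$$
Exchange the roles of the clients and repeat. After finitely many repetitions some lead exceeds $\delta$, a contradiction. ∎

**Proof of Theorem 4.5.** All requests have input length 1. Call a request *full* if its cap is $L$, and write $M=k(L+1)+\rho$ with $0\le\rho\le L$.

A *train* is a list of $k$ full requests. If $\rho\ge2$, we also insert a request with cap $\rho-1$ in second position. This happens only when $k\ge2$. A train has these properties:

- its first and last requests are full;
- it has at most $k+1$ requests;
- it reserves $M$ or $M-1$ tokens;
- its caps sum to at least $M-k-1$.

Each client's queue will be a sequence of trains, with at least two waiting at the start of a round. Every request reserves at least two tokens, so a phase admits at most one train of each client. Set
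$$G=w_q(M-k-1),\qquad s=(k+1)(w_p+w_q),\qquad\theta=\delta-w_qL+s.$$

*First round.* Only $f$ is present, so the scheduler admits exactly its first train. Client $g$ arrives before the first decoding step, and all admitted requests run to their caps. This gives $f$ a lead of at least $G$.

*Later rounds.* Suppose both queues begin with a whole train and $u$ has a lead $x>\theta$ over $v$. We claim that the phase admits exactly the first train of $v$.

Suppose it admits a request of $u$. Then it admits the first request of $u$, which is full. Let that request generate $L$ tokens, and let every other admitted request generate one. Client $v$ receives at most $s$ in this round. So the lead of $u$ becomes at least $x+w_qL-s>\delta$, which is impossible.

Hence no request of $u$ is admitted. Until the train of $v$ is complete, at least $L+1$ tokens are free, because its last request is full. Any named request then fits, so the phase cannot end. Once the train is complete, nothing fits. This proves the claim, and both queues again begin with a whole train.

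If every admitted request generates one token, the round is short. If every one runs to its cap, the round is long. Lemma A.1 gives
$$\delta\ge G+w_qL-2s=w_q(M+L)-(k+1)(2w_p+3w_q).$$

If $M=L+1$, every request in this construction reserves the whole memory. Opening the gate during a batch then has no effect, so the argument works for every gate.

Finally, let $w_q\ge2w_p$. Then $\Delta=w_q(M+L)$, and the subtracted term is at most $4w_q(k+1)\le4w_q(M+L)/L$. ∎

**Proof of Theorem 5.2.** All requests have input length 1, and each client present has at least $2m$ waiting at the start of a round. In each phase, the adversary answers that the first $2m-1$ named requests fit and that the next does not.

One client, the *majority client*, owns at least $m$ of the admitted requests. Give $m$ of its admitted requests cap $L$, and give the other $m-1$ admitted requests cap 1. The total reservation is
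$$m(L+1)+2(m-1)=M.$$
So all the answers were correct, whatever cap the rejected request is later given.

Set $G=mw_q(L-1)$, $s=2m(w_p+w_q)$ and $\theta=\delta-G$. If all admitted requests generate one token, the majority client gains between $w_p+w_q$ and $s$. If all run to their caps, it gains at least
$$m(w_p+w_qL)-(m-1)(w_p+w_q)\ge G.$$

In the first round only $f$ is present, and $g$ arrives just after the phase. Running all requests to their caps gives $f$ a lead of at least $G$.

Later, a client with a lead greater than $\theta$ cannot be the majority client, since running all requests to their caps would take its lead above $\delta$. So the other client is the majority client, and both kinds of round are available.

Lemma A.1 gives $\delta\ge2G-s$. Substituting $mL=M+2-3m$ yields $\delta\ge2w_qM-m(2w_p+10w_q)$. ∎

### A.3 Lower bounds for every gate

In this subsection, a *full* request again has input length 1 and cap $L$. Exactly $k$ full requests fit in memory. In each construction, a batch of $k$ full requests leaves room for no waiting request, and its members finish together. The gate therefore has no influence.

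**Proof of Theorem 4.6.** (a) Client $f$ sends $k+1$ full requests with output length $L$, and $k$ of them are admitted. Client $g$ sends a full request before the first decoding step. Both clients are backlogged while $f$ receives $G=w_qkL$ and $g$ receives nothing. Since $M\le k(L+1)+L$, we have $kL\ge M-L-k$.

(b) Here $G=w_q(M-k)$. If $w_pp/2<k(2w_p+w_q)$, the claim follows from (a). Otherwise, let $q\ge1$ be the largest integer such that
$$y:=2kw_p+kw_qq\le w_pp/2.$$
Then $y>w_pp/2-kw_q$. Also $q\le L$, because $w_pp\le w_qL$.

Client $f$ sends $k$ full requests with output length $L$, and all of them are admitted. Before the first decoding step, the following requests arrive:

- two requests of $f$, each with input length $p$ and cap 1;
- $2k+1$ full requests of $g$, of which the first $k$ have output length $q$ and the rest have output length $L$.

When the first batch ends, $f$ has lead $G$. Every waiting request reserves at most $L+1$ tokens. So each later phase that starts with an empty batch admits at least $k$ requests, for as long as requests are waiting. There are two cases.

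*Case 1: a further request of $f$ is admitted before the $2k$-th request of $g$.* Up to the first such admission, $g$ has received at most its first batch and the input service of its second batch. This totals at most $y$. The admission gives $f$ a lead of at least $G+w_pp-y\ge G+w_pp/2$.

*Case 2: no such request is admitted.* Then two consecutive batches belong entirely to $g$, which receives $y+G$ while $f$ waits.

In both cases the gap is at least $G+w_pp/2-kw_q$, which implies the claim. The workloads do not depend on the scheduler's choices. The bounds therefore hold on every run, even if the scheduler knows the output lengths. ∎

**Proof of Proposition 5.1.** All requests are full. Client $f$ sends $k+1$ with output length $L$, and VTC admits $k$ of them. Before the first decoding step, $g$ sends $2k+1$. The first $k$ of these have output length $L-1$, and the rest have output length $L$. Since $f$ is waiting, VTC lifts $c_g$ to $c_f$.

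When the first batch ends, $c_f-c_g=kw_qL$. Each admission of a request of $g$ lowers this difference by $w_p$, so the next batch consists of $k$ requests of $g$. When that batch ends,
$$c_f-c_g=kw_qL-kw_p-kw_q(L-1)=k(w_q-w_p).$$

Before each of the next $k$ admissions, the difference is at least $k(w_q-2w_p)+w_p>0$. So the following batch also belongs to $g$.

Over these two batches both clients are backlogged, $f$ receives nothing, and $g$ receives at least $w_qk(2L-1)$. The second inequality in the proposition follows from $kL\ge M-L-k$. ∎
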